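# Query Trees as Sets: A Short Completeness Proof for AutoSPARQL

Claude

*Autonomous unpublished manuscript*

**Abstract.** AutoSPARQL, due to Lehmann and Bühmann, learns a SPARQL query from answers to yes/no questions. Its main guarantee is that it finds a query tree of bounded depth for the user's target set if one exists, and reports failure otherwise. We give a short, self-contained proof. Each tree is assigned a finite set of features. On the example trees and their least general generalisations, subsumption becomes reverse inclusion and least general generalisation becomes intersection. The proof covers finite graphs, non-empty targets and correct answers. It allows any reduction step that generalises without covering a negative example, and any strategy that asks about new subjects of the graph while some remain. We also show that two auxiliary propositions of the original paper fail for arbitrary trees. Our proof uses neither.

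## 1 Introduction and Motivation

A user who builds a query by classifying examples needs to be able to trust the outcome. In particular, the message "no learnable query exists" should appear only when it is true. Lehmann and Bühmann state this guarantee for AutoSPARQL and its learning algorithm QTL in [9, Proposition 3]. We compare three ways of proving it.

*Induction on the Subsumption Relation:* The original paper relates a structural relation ≤ on trees to SPARQL semantics. It then argues, by two further inductions with case distinctions, that its operation lgg yields least upper bounds. The proof of the guarantee itself is omitted. These preparatory results also need an additional hypothesis, because ≤ is not transitive on arbitrary trees (Section 3.2).

*Products and Simulations:* The simplest established route we know comes from description logics and database theory [1, 2, 3, 11]. One characterises query answers by simulations and passes to bounded unfoldings. One then shows that a product projects to its factors, that simulations into the factors combine into one into the product, and that simulations compose. For QTL, one must also show that ≤ agrees with simulation on the relevant trees and that the pruning inside lgg preserves equivalence with the product.

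*Feature Sets:* We assign a set $F(T)$ to each tree $T$ so that, for the trees to which QTL applies lgg,

$$F(\mathrm{lgg}(S,T)) = F(S)\cap F(T).$$

Projection, combination and composition are replaced by the elementary laws of $\cap$ and $\subseteq$. Pruning merely drops a set that is contained in another. No product or simulation is constructed. The guarantee then has a one-sentence explanation: the features of the target query belong to every positive example, so no intersection loses them.

The contributions are:

- a representation of query trees by sets, which turns the lgg operation of QTL, including its pruning, into intersection
- a proof of the guarantee for finite graphs, non-empty targets and correct answers, with the two components left open in [9] subject only to the requirements of Sections 3.3 and 5
- counterexamples to [9, Propositions 1 and 2] as printed, and a corrected form of the latter

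Section 2 introduces trees and features, and Section 3 treats the operations on them. Section 4 recalls QTL, and Section 5 proves the guarantee. Section 6 covers related work, and Section 7 discusses the assumptions. No proof relies on a cited result.

## 2 Query Trees

Let $R$ be the set of resources and $L$ the set of literals. Their elements are called *constants*. We fix a finite RDF graph $G\subseteq R\times R\times(R\cup L)$ and a depth bound $d\in\mathbb N$. A *subject* is a resource that occurs in the first position of a triple of $G$.

**Definition 1 (Query Tree).** A *query tree* is a finite rooted tree whose edges are labelled by resources and whose nodes are labelled by constants or by the symbol ?. We write $\ell(T)$ for the root label of $T$. A *$p$-child* of $T$ is the subtree at the end of an edge labelled $p$ that leaves the root. The tree is *complete* if $\ell(T)={?}$. It is *trimmed* if every non-root node with a constant label is a leaf. To *trim* a tree is to delete everything below such nodes.

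**Definition 2 (Features).** The *feature set* of a query tree $T$ is defined recursively by

$$F(T)=\big(\{\ell(T)\}\setminus\{?\}\big)\ \cup\ \{(p,X)\mid X\subseteq F(T')\text{ for some $p$-child $T'$ of $T$}\}.$$

Thus $(p,X)$ records that a single $p$-child has all the features in $X$. Constants and pairs are regarded as distinct objects. Feature sets occur only in the analysis and are never computed.

### 2.1 Mapping Query Trees to SPARQL Queries

To obtain the query $\mathrm{sparql}(T)$ of a complete tree $T$, trim $T$ and give each node labelled ? its own variable, using `?x0` for the root. Each edge then becomes a triple pattern, which we call an *edge pattern*. One more pattern, `?x0 ?y ?z`, requires `?x0` to be a subject. The set of answers is

$$\mathrm{ans}(T)=[[\mathrm{sparql}(T)]]_G(?x0).$$

### 2.2 Mapping Resources to Query Trees

**Definition 3 (Unfolding).** For a constant $c$, the tree $c^k$ has root label $c$. If $k=0$, it has no children. If $k>0$, it has a $p$-child $b^{k-1}$ for each $(c,p,b)\in G$. The tree $\mathrm{map}(r)$ of a resource $r$ is $r^d$ with its root label replaced by ?.

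In an unfolding, a constant determines what lies below it. We give this property a name.

**Definition 4 (Exact Tree).** A tree $T$ of depth at most $k$ is *$k$-exact* if all its children are $(k-1)$-exact and, in case $\ell(T)$ is a constant $c$, we have $F(T)=F(c^k)$.

By construction, $c^k$ is $k$-exact and $\mathrm{map}(r)$ is $d$-exact.

## 3 Operations on Query Trees

### 3.1 Query Tree Subsumption

The following is the relation of [9, Definition 6].

**Definition 5 (≤ Relation).** $S\le T$ holds iff:

1. if $\ell(T)\ne{?}$, then $\ell(S)=\ell(T)$, and
2. for every $p$ and every $p$-child $T'$ of $T$, there is a $p$-child $S'$ of $S$ such that
   - (a) $\ell(S')=\ell(T')$, if $\ell(T')\neq{?}$,
   - (b) $S'\le T'$, if $\ell(T')={?}$.

Condition 2(a) does not recurse, so trimming $T$ does not affect whether $S\le T$. With an example tree on the left, the relation just evaluates the query on the right.

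**Proposition 1.** *Let $U$ be complete and of depth at most $d$. Then $r\in\mathrm{ans}(U)$ iff $r$ is a subject and $\mathrm{map}(r)\le U$.*

*Proof.* We show by induction on $k$ that the edge patterns of a complete tree $U$ of depth at most $k$ have a solution binding the root to $c$ iff $c^k\le U$. For $k=0$ both statements hold.

For $k>0$, different branches share only the root variable, so they can be satisfied independently. A $p$-child with constant label $b$ requires $(c,p,b)\in G$, which is condition 2(a). A complete $p$-child $U'$ requires a triple $(c,p,b)\in G$ and a solution for $U'$ binding its root to $b$. By induction the latter means $b^{k-1}\le U'$, so this is condition 2(b).

Now take $k=d$ and $c=r$. The root label of $r^d$ is irrelevant because $U$ is complete, and the remaining pattern says that $r$ is a subject. □

**Proposition 2.** *$F(T)\subseteq F(S)$ implies $S\le T$. The converse holds if $T$ is trimmed, or if $S$ and $T$ are both $k$-exact.*

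*Proof.* We use induction on the depth of $T$. By Definition 2, $F(T)\subseteq F(S)$ iff condition 1 holds and each $p$-child $T'$ of $T$ has a $p$-child $S'$ of $S$ with

$$F(T')\subseteq F(S').$$

(For "only if", consider the feature $(p,F(T'))$.) It remains to compare this inclusion with conditions 2(a) and 2(b).

If $\ell(T')={?}$, this is the induction hypothesis, since both side conditions pass to children. If $\ell(T')$ is a constant $c$, the inclusion gives $c\in F(S')$, that is, $\ell(S')=c$. Conversely, $\ell(S')=c$ gives the inclusion: in the trimmed case $F(T')=\{c\}$, and in the exact case $F(T')=F(c^{k-1})=F(S')$. □

### 3.2 Least General Generalisation

**Definition 6 (lgg).** The root label of $\mathrm{lgg}(S,T)$ is $\ell(S)$ if $\ell(S)=\ell(T)$, and ? otherwise. The *candidates* for a property $p$ are the trees $\mathrm{lgg}(S',T')$, one for each pair of $p$-children $S'$ of $S$ and $T'$ of $T$. Candidates may be discarded one at a time. A candidate $N$ may be discarded only while another candidate $K$ for $p$ with $K\le N$ remains. The survivors are the $p$-children of $\mathrm{lgg}(S,T)$.

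Our results hold for every such sequence of discards. This includes the function lgg of [9] with any iteration order. Its Line 9 discards a new candidate in favour of a stored one, and its Line 10 does the opposite. The test in Line 10 is strict, so the two never apply to the same pair.

**Proposition 3.** *Let $M=\mathrm{lgg}(S,T)$. Then $F(M)\subseteq F(S)\cap F(T)$. If $S$ and $T$ are $k$-exact, then equality holds and $M$ is $k$-exact.*

*Proof.* We use induction on the depth of $S$. A constant lies in $F(M)$ iff it labels the roots of both $S$ and $T$, that is, iff it lies in $F(S)\cap F(T)$. For pairs, Definition 2 gives

$$(p,X)\in F(S)\cap F(T)\iff X\subseteq F(S')\cap F(T')\text{ for some $p$-children $S'$ of $S$, $T'$ of $T$.}\tag{1}$$

Every $p$-child of $M$ is some $\mathrm{lgg}(S',T')$, so the inclusion follows by induction.

Let $S$ and $T$ be $k$-exact. By induction, all candidates are $(k-1)$-exact, and the right side of (1) says that $X\subseteq F(N)$ for some candidate $N$ for $p$. If $N$ is discarded in favour of $K\le N$, then $F(N)\subseteq F(K)$ by Proposition 2. Hence the feature set of some survivor contains $X$, and $(p,X)\in F(M)$. This proves equality.

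Finally, the children of $M$ are $(k-1)$-exact, and there are none if $k=0$. If $\ell(M)$ is a constant $c$, then $F(M)=F(c^k)\cap F(c^k)=F(c^k)$. So $M$ is $k$-exact. □

The rest of this subsection concerns the auxiliary results of [9] and is not needed for the main theorem.

**Corollary 1.** *For all trees, $S\le\mathrm{lgg}(S,T)$ and $T\le\mathrm{lgg}(S,T)$. If $S$ and $T$ are $k$-exact and $U$ is any tree with $S\le U$ and $T\le U$, then $\mathrm{lgg}(S,T)\le U$.*

*Proof.* The first claim is immediate from Propositions 3 and 2. For the second, we may trim $U$. The same propositions give $F(U)\subseteq F(S)\cap F(T)=F(\mathrm{lgg}(S,T))$, and hence $\mathrm{lgg}(S,T)\le U$. □

The corollary covers all inputs on which QTL calls lgg. It also covers all trees with constants only at leaves, since these are exact with respect to the empty graph. In [9, Proposition 2] it is asserted for arbitrary trees, where it is false.

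*Example.* Write $x[p:T,\dots]$ for a tree with root label $x$ and the listed children. For distinct resources $a,c,e,p,q,s,t$, let

$$B={?}[p:c[q:e]],\qquad C={?}[p:{?}[q:e]],\qquad D={?}[p:c,\ t:e].$$

Then $D\le B\le C$ but $D\not\le C$, so ≤ is not transitive. On the graph $\{(a,p,c)\}$, the query of $B$ returns $a$ and that of $C$ returns nothing. So ≤ does not imply query containment, contrary to [9, Proposition 1].

Next let $S={?}[s:B,\ s:D]$ and $U={?}[s:C]$. The candidates in $\mathrm{lgg}(S,S)$ are $B$, $D$ and two copies of ${?}[p:c]$. Since $D$ is strictly below the others, the function of [9] returns ${?}[s:D]$ in every iteration order. Thus $S\le U$ but $\mathrm{lgg}(S,S)\not\le U$.

### 3.3 Negative Based Reduction

The operation nbr receives a complete tree $T$ and negative example trees $N$ with $N\not\le T$. It generalises $T$ by deleting edges, with the subtrees below them, and by replacing labels with ?, without covering a negative example. Its search heuristic is only sketched in [9], and we allow any heuristic.

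Both edits can only shrink the feature set, since Definition 2 is monotone in the children and their feature sets. So the output $H$ is complete, is no deeper than $T$, and satisfies

$$F(H)\subseteq F(T),\qquad N\not\le H\ \text{ for every negative example tree }N.\tag{2}$$

We use nothing else about $H$. When there are no negative examples, QTL uses a variant pg. It performs the same kinds of edits and therefore has the same properties.

## 4 QTL Algorithm

Given positive examples $E^+=\{r_1,\dots,r_m\}\neq\emptyset$ and negative examples $E^-$, QTL [9, Algorithm 3] proceeds as follows.

1. Compute $\mathrm{map}(r)$ for every example $r$.
2. Set $T=\mathrm{map}(r_1)$. For $i=2,\dots,m$, replace $T$ by $\mathrm{lgg}(T,\mathrm{map}(r_i))$.
3. If $\mathrm{map}(s)\le T$ for some $s\in E^-$, report that no learnable query exists and stop.
4. Obtain $H$ from $T$ by nbr, or by pg if $E^-=\emptyset$.
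5. Return $\mathrm{sparql}(H)$.

The tree $T$ of Line 2 is complete. By Proposition 3, it is $d$-exact and

$$F(T)=\bigcap_{r\in E^+}F(\mathrm{map}(r)).\tag{3}$$

## 5 AutoSPARQL Workflow

The user has a target set $A$ in mind and starts by selecting one or more of its elements as positive examples. The session [9, Figure 2] then repeats three steps.

- *Learn.* Run QTL. If it reports that no learnable query exists, the session ends.
- *Show.* Display $\mathrm{ans}(H)$. If this set is $A$, the user accepts $H$ and the session ends.
- *Ask.* Choose an unclassified subject, ask whether it belongs to $A$, and add it to $E^+$ or $E^-$. If none remains, report that no learnable query exists and end the session.

The last step is our explicit reading of "suggest new example", for which [9] gives no rule. The choice among the unclassified subjects is arbitrary. Only subjects are offered, because no query $\mathrm{sparql}(H)$ returns anything else.

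**Theorem 1 ([9, Proposition 3]).** *Let $G$ be a finite RDF graph, $d\in\mathbb N$, and $A$ a non-empty set of resources of $G$. Assume that the user answers correctly. Then every session as above ends, after at most one question per subject. If some complete tree $U$ of depth at most $d$ has $\mathrm{ans}(U)=A$, the session ends with such a tree. Otherwise it reports that none exists.*

*Proof.* Every question classifies a new subject, so the session ends. It ends either with a report or with a complete tree $H$ of depth at most $d$ such that $\mathrm{ans}(H)=A$. It therefore suffices to show that no report is made if $U$ exists. We may assume that $U$ is trimmed. In every round, $E^+\subseteq A$, and $E^-$ consists of subjects outside $A$.

*No report in the Learn step.* By Propositions 1 and 2, $F(U)\subseteq F(\mathrm{map}(r))$ for every $r\in A$. So $F(U)\subseteq F(T)$ by (3). Suppose that $\mathrm{map}(s)\le T$ for some $s\in E^-$. Both trees are $d$-exact, so Proposition 2 gives

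$$F(U)\subseteq F(T)\subseteq F(\mathrm{map}(s)).$$

By Propositions 2 and 1, $s\in\mathrm{ans}(U)=A$, a contradiction.

*No report in the Ask step.* Suppose that all subjects are classified. Since $A=\mathrm{ans}(U)$ consists of subjects, $E^+=A$. For $r\in A$, (2) and (3) give

$$F(H)\subseteq F(T)\subseteq F(\mathrm{map}(r)),$$

so $\mathrm{map}(r)\le H$ by Proposition 2. Every other subject $s$ lies in $E^-$, so $\mathrm{map}(s)\not\le H$ by (2). By Proposition 1, $\mathrm{ans}(H)=A$, and the session has already ended in the Show step. □

## 6 Related Work

Query trees, the relation ≤, the algorithms and the statement of Theorem 1 are due to Lehmann and Bühmann [9]. We know of no published proof of that statement.

The closest earlier arguments use products. Baader, Küsters and Molitor [1] compute least common subsumers in $\mathcal{EL}$ as products of description trees. Zarrieß and Turhan [11] study such generalisations under general terminologies. Ten Cate, Dalmau, Funk and Lutz [2] analyse fitting queries through products, with simulations and unravellings for tree queries. Proposition 1 is a form of the standard link between answers and simulations, stated for instance in [3, Lemma 1]. Proposition 3 expresses the known universal property of products, adapted to the pruned operation of QTL.

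Representing structures by sets also has a history. The nesting of finite sets in Definition 2 resembles Engeler's graph model [5]. Features can be read as positive modal formulas, and inclusion between sets of such formulas is known to characterise simulation on finite systems; see van Glabbeek [7]. Ganter and Kuznetsov [6] represent a given semilattice of patterns by attribute sets, and Cumby and Roth [4] generate features from description logic expressions. Intersecting positive examples is Valiant's method for learning conjunctions [10] and an instance of the closure algorithm [8].

Our contribution is to define the sets directly from the trees, before any order-theoretic property is known, and to use them to verify QTL with its actual subsumption test and pruning.

## 7 Discussion and Conclusions

*Simplicity:* The proof consists of three short inductions and two chains of inclusions. The first induction unfolds SPARQL semantics, a step the other routes need as well. The other two supply leastness, the required instances of transitivity, the treatment of constants and the correctness of pruning.

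*Choice of questions:* Some convention like that of Section 5 is needed for the guarantee to be true. A system that may repeat a question forever need not terminate. Negative examples that are not subjects must also be kept out of Line 3. For instance, let $G=\{(a,p,s),(b,q,s)\}$ and $d=1$. The one-node tree ? defines $A=\{a,b\}$, yet Line 3 reports failure on $E^+=A$ and $E^-=\{s\}$.

*Scope:* The target must be non-empty because QTL requires a positive example. As in [9], the guarantee does not extend to incorrect answers or to the optional natural language filter. We make no claim about running time.

*Overall:* Although ≤ misbehaves on arbitrary trees, it is reverse inclusion of feature sets on the example trees and their lggs. There, QTL intersects the features of the positive examples, and the completeness of AutoSPARQL follows.
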